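# SADDLEPOINT DUALITY FOR SUMS OF RATIOS, WITH SHARP BOUNDS ON THE GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We extend the duality theorems of Bitran and Magnanti from one ratio to a sum of $p+1$ ratios, all but one of which are bounded on the feasible region. As in their work, the hypothesis is ordinary duality for auxiliary problems, together with either optimal multipliers or a denominator bounded away from zero. Multipliers that depend only on the denominators then leave no duality gap.

Suppose also that the quotients of the denominators vary by at most a factor $\kappa$. Polynomials of degree $N\ge18p\sqrt\kappa$ in these quotients leave a gap of order at most $p(\sqrt\kappa-1)/N$, relative to the range of the ratios. This is sharp in $p$, $\kappa$ and $N$ together. For bounded nonnegative ratios, a second polynomial dual with $M$ variables per constraint has a gap of order at most $\kappa M^{-2/p}$. For fixed $\kappa\ge2$, no space of $M$ multiplier functions has a better worst-case order. The bounds do not depend on the numbers of primal variables and constraints, and they need neither differentiability nor compactness.

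## Introduction

Maximizing a sum $n_0/d_0+\dots+n_p/d_p$ of ratios of real valued functions, subject to constraints $g(x)\ge0$, is known as the sum-of-ratios problem. With $p=0$ it is an ordinary fractional program. Bitran and Magnanti [4, Theorems 2.1 and 2.2] showed that such a program inherits saddlepoint duality from Dinkelbach's auxiliary problem [6], provided that the auxiliary dual is attained or that $d_0$ is bounded away from zero. Following Gol'štein [11], they price the constraints by $u/d_0(x)$. Our aim is to extend their two theorems to every $p$ and to find how many dual variables the extension needs.

Most later work on fractional duality concerns one ratio or the least of several ratios. It covers concave-convex data [19], classes of convex polynomials [13], [27], and certain nonconvex quadratics [26]; see also [9]. Sums are harder [20]. They need not be quasi-concave, and the problem is NP-hard for two linear ratios [16]. Scott and Jefferson [21] study a dual by way of signomial programming, and He, Liu and Tawarmalani [12] give convex hull descriptions for binary variables.

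Two approaches are closer to ours. The first fixes a few parameters so as to leave a convex program, as Freund and Jarre [10] do with the denominators. Ben-Tal, Eiger and Gershovitz [3] showed, under regularity assumptions, that partitioning such a parameter set makes the duality gap small. The second approach uses multipliers that are polynomials in all the variables [15]. A related hierarchy treats sums of rational functions [5], and sharp degree bounds for sum-of-squares certificates have recently appeared [24], [29]. Those results concern polynomial data on compact sets. Our multipliers involve only $p$ quantities, and our bounds have absolute constants and allow nonsmooth data on unbounded sets.

Section 1 introduces two families of auxiliary problems and two approximation lemmas. Section 2 begins with an exact duality theorem whose case $p=0$ contains both theorems of [4]. Its proof is short, but for $p\ge1$ its dual is infinite dimensional. The main results are the bounds for finite dimensional duals in Theorems 2.2 and 2.3 and the matching lower bounds of Section 3, which use only linear data. We know of no earlier bounds of this kind for sums of ratios.

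Sums of ratios arise when several rates of return or efficiencies are added [20]. The finite dimensional duals below are convex programs. Evaluating their objectives is still a nonconvex maximization, however, and we make no claim about running time.

## 1. Transformations and Approximations

We write the problem as

$$v=\sup\Big\{f(x)=\sum_{j=0}^p f_j(x):x\in F\Big\},\qquad f_j=\frac{n_j}{d_j},\tag{P}$$

where $F=\{x\in X:g(x)\ge0\}$, $X$ is a subset of a Euclidean space, and $g$ has $m$ components. Throughout, every $d_j$ is positive on $X$, $F\neq\emptyset$ and $v<+\infty$. We call (P) *concave-convex* if $X$ is convex, the $g_i$ are concave, the $n_j$ are concave and nonnegative, and the $d_j$ are convex. The degree of a polynomial means its total degree.

### Auxiliary Problems

A *target set* is a compact set $K\subseteq\{k\in R^{p+1}:\sum_jk_j=v\}$ such that for each $x\in F$ some $k\in K$ satisfies $f_j(x)\le k_j$ for all $j$. Given $K$, fix $c\in R^p$ and $\Delta\ge0$ with

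$$\sum_{j=1}^p|k_j-c_j|\le\Delta\qquad\text{for all }k\in K.$$

A target set exists whenever $f_1,\dots,f_p$ are bounded on $F$. We may take the closure of the set of vectors $(v-\sum_{j\ge1}f_j(x),f_1(x),\dots,f_p(x))$ with $x\in F$. If the numerators are nonnegative on $F$, we may instead take the simplex $\{k\ge0:\sum_jk_j=v\}$, with $c=0$ and $\Delta=v$.

For $y\in R^p_+$, and with $y_0=1$, the first auxiliary problem is

$$\sup_{x\in F}\ r_1(x,y),\qquad r_1(x,y)=\min_{k\in K}\sum_{j=0}^py_j\,[n_j(x)-k_jd_j(x)].\tag{A1}$$

Sums of such differences appear in the parametric methods of [1] and [14]. For $p=0$ we have $K=\{v\}$, and (A1) is the auxiliary problem of [4].

The second family is defined when all numerators are nonnegative on $X$. For $z\in R^p_+$ let

$$r_2(x,t,z)=n_0(x)-vt+\sum_{j=1}^p\Big[2z_j\sqrt{t\,n_j(x)}-z_j^2d_j(x)\Big],$$

and consider

$$\sup\{r_2(x,t,z):x\in F,\ t\in R,\ d_0(x)\le t\le\sup\nolimits_Xd_0\}.\tag{A2}$$

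This is a homogeneous form of the quadratic transformation of Benson [2] and of Shen and Yu [22].

To a point $x\in X$ we attach the parameters

$$y_j(x)=\frac{d_0(x)}{d_j(x)},\qquad z_j(x)=\frac{\sqrt{n_j(x)d_0(x)}}{d_j(x)}\qquad(j=1,\dots,p).$$

**Lemma 1.1:** Every problem (A1) or (A2) has a nonpositive value. Moreover, let $x\in X$ and $e_j=y_j/y_j(x)-1$. Then

$$\frac{r_1(x,y)}{d_0(x)}\ \ge\ f(x)-v+\sum_{j=1}^pe_j[f_j(x)-c_j]-\Delta\max_{1\le j\le p}|e_j|,\tag{1.1}$$

$$\frac{r_2(x,d_0(x),z)}{d_0(x)}\ =\ f(x)-v-\sum_{j=1}^p\frac{[z_j-z_j(x)]^2}{y_j(x)}.\tag{1.2}$$

Empty sums and maxima are read as zero.

**Proof:** For $x\in F$, some $k\in K$ makes every bracket in (A1) nonpositive. In (A2), the $j$th bracket is at most $tf_j(x)$, and $n_0(x)\le tf_0(x)$. Hence $r_2\le t[f(x)-v]\le0$.

Since the components of each $k\in K$ add to $v$,

$$\frac{r_1(x,y)}{d_0(x)}=f(x)-v+\min_{k\in K}\sum_{j=1}^pe_j[f_j(x)-k_j],$$

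and (1.1) follows from the choice of $c$ and $\Delta$. At $t=d_0(x)$ the $j$th bracket of $r_2$ equals $d_0(x)f_j(x)-d_j(x)[z_j-z_j(x)]^2$. This gives (1.2). //

### Polynomial Averages

We shall average the multipliers of finitely many auxiliary problems with nonnegative polynomial weights. The weights come from kernels of Jackson type; compare [17] and [28], and see [7] for their use in optimization. The first lemma must control the largest of $p$ relative errors while losing only a factor $p$. To achieve this we truncate a product kernel in all its frequencies at once.

For $\kappa>1$ put

$$a=\frac{\kappa+1}2,\qquad b=\frac{\kappa-1}2,\qquad\gamma=\frac b{\sqrt\kappa}.$$

Then $a^2-b^2=\kappa$ and $(\sqrt\kappa-1)/2\le\gamma\le\sqrt\kappa-1$.

**Lemma 1.2:** Let $p\ge1$, $\kappa>1$ and $N\ge18p\sqrt\kappa$. There are finitely many points $y^l\in(0,\infty)^p$ and polynomials $B_l$ of degree at most $N$ such that, for all $y\in[1,\kappa]^p$,

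$$B_l(y)\ge0,\qquad\sum_lB_l(y)=1,\qquad\sum_lB_l(y)\,y^l=y,$$

$$\sum_lB_l(y)\max_j\Big|\frac{y^l_j}{y_j}-1\Big|\le\frac{70\,p(\sqrt\kappa-1)}N.$$

**Proof:** Integrals and $L^2$ norms refer to the uniform probability measure on $[-\pi,\pi]$ or $[-\pi,\pi]^p$.

*Step 1: the kernel.* Let $H=\lfloor N/2\rfloor$ and $\alpha=\pi p/H<\pi$. Let $h(\xi)$ be a multiple of $\cos(\pi\xi/2\alpha)$ for $|\xi|\le\alpha$ and zero elsewhere, scaled so that $\|h\|=1$. Then $\|h'\|=\pi/(2\alpha)=H/(2p)$. The Fourier coefficients $\beta_\mu$ of $h$ are real and even. By Parseval's identity and the Cauchy-Schwarz inequality,

$$\sum_\mu\beta_\mu^2=1,\qquad\sum_\mu|\mu|\beta_\mu^2\le\frac H{2p}.$$

Put $\chi(s)=\max(0,1-s/H)$ and

$$T(\xi)=\sum_{\nu\in Z^p}\chi(|\nu|_1)\,\beta_{\nu_1}\cdots\beta_{\nu_p}\,e^{i\nu\cdot\xi}.$$

Under the probabilities $\prod_j\beta_{\nu_j}^2$ the mean of $|\nu|_1$ is at most $H/2$. The mean of $\chi(|\nu|_1)$ is therefore at least $1/2$, and $\|T\|^2\ge1/4$. The function $Q=T^2/\|T\|^2$ is a probability density. It is symmetric in its variables and even in each, and its frequencies satisfy $|\nu|_1\le N$.

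*Step 2: concentration.* Fix $j$, and write $S=|\nu|_1-|\nu_j|$. Define $T_j$ like $T$, with $\chi(S)$ in place of $\chi(|\nu|_1)$. Then $T_j$ has the factor $h(\xi_j)$, so it vanishes for $|\xi_j|>\alpha$.

Fix the frequencies other than $\mu=\nu_j$, and put $\lambda_\mu=\chi(S+|\mu|)-\chi(S)$. We have $|\lambda_\mu|\le|\mu|/H$ and $|\lambda_\mu-\lambda_{\mu-1}|\le1/H$. Apart from the product of the other $\beta$'s, the coefficients of $(1-e^{i\xi_j})(T-T_j)$ are

$$\lambda_\mu(\beta_\mu-\beta_{\mu-1})+(\lambda_\mu-\lambda_{\mu-1})\beta_{\mu-1}.$$

Their $\ell^2$ norm in $\mu$ is at most

$$\frac{\|((1-e^{i\xi})h)'\|+1}H\le\frac{2+\alpha\|h'\|}H=\frac{2+\pi/2}H.$$

Summing squares over the other frequencies gives the same bound for $\|(1-e^{i\xi_j})(T-T_j)\|$.

Let $s(\xi)=\max_j|1-e^{i\xi_j}|$. Then $s^2$ is at most $\alpha^2$ plus the sum of $|1-e^{i\xi_j}|^2$ over those $j$ with $|\xi_j|>\alpha$. Consequently

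$$\int s^2Q\le\alpha^2+\frac{4p(2+\pi/2)^2}{H^2}\le\sigma^2,\qquad\text{where }\sigma=\frac{8p}H\le\frac{17p}N\le\frac1{\sqrt\kappa}.\tag{1.3}$$

*Step 3: the nodes.* The number $\rho=\int Q\cos\xi_j$ does not depend on $j$, and $\rho\ge1-\sigma^2/2>\max(1/2,\,b/a)$. For a vector $\phi$ of angles define

$$y^\phi_j=a+\frac b\rho\cos\phi_j>0.$$

Write a given $y\in[1,\kappa]^p$ as $y_j=a+b\cos\theta_j$. Since $Q$ is even in each variable, $\int y^{\theta+\xi}Q(\xi)=y$. Also,

$$|y_j^{\theta+\xi}-y_j|\le2b\Big(|\sin\theta_j|\,s+\frac{s^2+\sigma^2}2\Big).$$

Now $y_j\ge1$, and $y_j\ge\sqrt\kappa\,|\sin\theta_j|$ because $y_j^2-\kappa\sin^2\theta_j=(a\cos\theta_j+b)^2$. By (1.3),

$$\int\max_j\Big|\frac{y_j^{\theta+\xi}}{y_j}-1\Big|\,Q(\xi)\le2\gamma\sigma+2b\sigma^2\le4\gamma\sigma\le\frac{68\,p(\sqrt\kappa-1)}N.\tag{1.4}$$

*Step 4: discretization.* Let $\phi$ run through the $J^p$ points of $(2\pi/J)Z^p$ modulo $2\pi$, where $J>N+1$. Let $B_\phi$ be the average of $J^{-p}Q(\phi-\theta)$ over all sign changes of the $\theta_j$. It is a combination of products $\prod_j\cos\nu_j\theta_j$ with $|\nu|_1\le N$. Hence it is a polynomial in $y$ of degree at most $N$, nonnegative on $[1,\kappa]^p$.

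The grid, $Q$ and $y^\phi$ are invariant under sign changes. Thus, for every function $\Psi$,

$$\sum_\phi B_\phi(y)\Psi(y^\phi)=J^{-p}\sum_\phi Q(\phi-\theta)\Psi(y^\phi).$$

For affine $\Psi$ this sum equals the corresponding integral, since the summand has degree less than $J$ in each angle. This gives the two identities. For $\Psi(y')=\max_j|y'_j/y_j-1|$, the sum converges to the integral in (1.4) as $J\to\infty$, uniformly in $\theta$ by uniform continuity. A large $J$ gives the inequality. //

The next lemma is a version of the estimate of Newman and Shapiro [17] for the ball. We prove it in the form needed.

**Lemma 1.3:** Let $p,N\ge1$. There are finitely many points $z^l\in R^p$ and polynomials $B_l$ of degree at most $N$ such that, for all $z$ in the Euclidean unit ball,

$$B_l(z)\ge0,\qquad\sum_lB_l(z)=1,\qquad\sum_lB_l(z)\,|z^l-z|^2\le\frac{180(p+1)^2}{N^2}.$$

**Proof:** If $N\le p$, use the single point $0$. Otherwise let $J=\lfloor N/(p+1)\rfloor+1\ge2$ and

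$$D(\theta)=\frac{\sin(J\theta/2)}{J\sin(\theta/2)}.$$

Then $D^{2p+2}=P(\cos\theta)$ for a polynomial $P$ of degree $(p+1)(J-1)\le N$. For $\zeta$ on the unit sphere of $R^{p+1}$, let $\mu_\zeta$ be the probability measure on that sphere with density proportional to $P(\zeta\cdot\zeta')$. Its normalizing constant does not depend on $\zeta$. The angle $\theta$ between $\zeta$ and $\zeta'$ has density proportional to $D^{2p+2}\sin^{p-1}\theta$.

For $\theta\le\pi/J$ we have $D\ge2/\pi$ and $\sin\theta\ge2\theta/\pi$. On $(0,\pi]$ we have $|D|\le\pi/(J\theta)$. Therefore

$$\int_0^\pi D^{2p+2}\sin^{p-1}\theta\,d\theta\ge\frac{(2/\pi)^{3p+1}(\pi/J)^p}p,$$

$$\int_{4\pi/J<\theta\le\pi}\theta^2D^{2p+2}\sin^{p-1}\theta\,d\theta\le\frac{4^{-p}(\pi/J)^{p+2}}p.$$

Since $(\pi/2)^3<4$, the mean of $\theta^2$ is at most $(16+2)\pi^2/J^2<178(p+1)^2/N^2$.

Partition the sphere into finitely many Borel cells of small diameter. Let $z^l$ consist of the first $p$ coordinates of a point in cell $l$. Let $B_l(z)$ be the $\mu_\zeta$-measure of that cell, averaged over the two points $\zeta=(z,\pm\sqrt{1-|z|^2})$. Odd powers of the square root cancel, so $B_l$ is a polynomial of degree at most $N$. For $\zeta'$ in cell $l$, the distance $|z^l-z|$ is at most $\theta$ plus the diameter of the cell. Small enough cells give the result. //

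## 2. Duality

A constant vector of multipliers is not enough for a sum of ratios. The example of Theorem 3.1 has a gap with two linear ratios even if the constraints are priced by $u^0/d_0+u^1/d_1$. We therefore allow a *multiplier function* $u:X\to R^m_+$ in Gol'štein's Lagrangian,

$$L(x,u)=f(x)+\frac{u(x)g(x)}{d_0(x)}.$$

Each class $\mathcal U$ of such functions defines a dual problem

$$\inf_{u\in\mathcal U}\ \sup_{x\in X}L(x,u).\tag{2.1}$$

**Lemma 2.1** (Weak duality): Every multiplier function satisfies $\sup_XL(x,u)\ge v$. If equality holds for $\bar u$, and $\bar x$ solves (P), then $\bar u(\bar x)g(\bar x)=0$ and $(\bar x,\bar u)$ is a saddlepoint of $L$.

**Proof:** We have $L(x,u)\ge f(x)$ on $F$. In the case of equality, $L(x,\bar u)\le v=f(\bar x)\le L(\bar x,u)$ for all $x$ and $u$. Now take $x=\bar x$ and $u=\bar u$. //

The ordinary dual of an auxiliary problem is formed by dualizing $g(x)\ge0$ with a constant vector. We call the family (A1), or the family (A2), *regular* if no member has an ordinary duality gap and one of the following holds:

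(R1) the ordinary dual of every member has an optimal solution;

(R2) $d_0\ge\delta$ on $X$ for some $\delta>0$.

For (A1) with $p=0$, these are the hypotheses of Theorems 2.1 and 2.2 of [4], respectively. The auxiliary values are nonpositive by Lemma 1.1. Regularity of (A1) thus gives, for each $y\ge0$ and $\eta>0$, a vector $u^y\ge0$ with

$$r_1(x,y)+u^yg(x)\le\eta\,d_0(x)\qquad\text{for all }x\in X.\tag{2.2}$$

Under (R2) we use a dual solution that is within $\eta\delta$ of optimal. Under (R1) we may take $\eta=0$. Regularity of (A2) likewise gives $u^z\ge0$ with

$$r_2(x,d_0(x),z)+u^zg(x)\le\eta\,d_0(x)\qquad\text{for all }x\in X.\tag{2.3}$$

**Lemma 2.2:** Let (P) be concave-convex and let $K$ be the simplex. Suppose that either some point of $X$ satisfies all constraints strictly (the Slater condition), or $X$ is compact and the data are continuous. Then both families are regular, with (R1) in the first case and (R2) in the second. If all denominators are affine, the statement for (A1) holds for any target set and for concave numerators of any sign.

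**Proof:** In either setting $r_1(\cdot,y)$ is a minimum of concave functions. The function $r_2(\cdot,\cdot,z)$ is concave on its convex domain, because the geometric mean is concave and nondecreasing. A concave program with finite value and a Slater point has no gap and has an optimal multiplier [18, Theorem 28.2]. In the compact case the ordinary Lagrangian is continuous and concave on a compact convex set, and affine in the multiplier. The minimax theorem [23] then shows that there is no gap, and $d_0$ has a positive minimum. //

The three theorems that follow use no convexity. The first combines the inheritance argument of [4] with the device of fixing the denominators [10].

**Theorem 2.1:** Suppose that a target set exists and that no problem (A1) has an ordinary duality gap.

(a) Under (R1), some multiplier function depending only on $y(x)$ satisfies $\sup_XL(x,u)=v$.

(b) Under (R2), the infimum (2.1) over multiplier functions depending only on $y(x)$ equals $v$.

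(c) With neither condition, the infimum over multiplier functions depending only on $d_0(x),\dots,d_p(x)$ equals $v$.

**Proof:** Put $u(x)=u^{y(x)}$ in (2.2). At $y=y(x)$ every $e_j$ in (1.1) vanishes, so $L(x,u)\le v+\eta$. With Lemma 2.1 this proves (a) and (b).

For (c), choose for each $y$ and each $t>0$ a vector $u^{y,t}\ge0$ with $r_1(\cdot,y)+u^{y,t}g\le\eta t$ on $X$. The function $u(x)=u^{y(x),d_0(x)}$ again gives $L\le v+\eta$. //

For $p=0$, a function of $y(x)$ is a constant, so (a) and (b) are the two theorems of [4].

We now turn to finite dimensional duals for $p\ge1$. Assume that for some $\kappa>1$

$$1\le d_0(x)/d_j(x)\le\kappa\qquad(x\in X,\ j=1,\dots,p).\tag{2.4}$$

If each quotient varies by at most the factor $\kappa$, we obtain (2.4) by multiplying $n_j$ and $d_j$ by a common positive constant. The denominators themselves may be unbounded.

Let $w_N$ be the value of (2.1) when each component of $u$ is a polynomial in $y(x)$ of degree at most $N$ that is nonnegative on $[1,\kappa]^p$. This dual is a convex program with $\binom{N+p}p$ variables per constraint.

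**Theorem 2.2:** Suppose that $p\ge1$, that a target set exists, that (A1) is regular and that (2.4) holds. Then for every $N\ge18p\sqrt\kappa$,

$$v\le w_N\le v+\frac{70\,\Delta\,p(\sqrt\kappa-1)}N.$$

**Proof:** Take $y^l$ and $B_l$ from Lemma 1.2. Given $\eta>0$, let $u^l$ satisfy (2.2) for $y=y^l$, and set

$$u(x)=\sum_lB_l(y(x))\,u^l.$$

This function belongs to the class that defines $w_N$. Fix $x\in X$ and write $e^l_j=y^l_j/y_j(x)-1$. By (1.1) and (2.2),

$$f(x)+\frac{u^lg(x)}{d_0(x)}\le v+\eta-\sum_{j=1}^pe^l_j[f_j(x)-c_j]+\Delta\max_j|e^l_j|.$$

Average these inequalities with the weights $B_l(y(x))$. Each $e_j^l$ has mean zero, so the sum over $j$ disappears, however large $f_j(x)$ may be at an infeasible point. Lemma 1.2 bounds the last term. Let $\eta\to0$ and apply Lemma 2.1. //

For a concave-convex program that satisfies (2.4) and the Slater condition, we may take $\Delta=v$. The relative gap is then at most $70p(\sqrt\kappa-1)/N$, whatever the size of the problem or the slack at the Slater point.

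The gap closes faster when the multipliers also involve the numerators. Suppose that the numerators are nonnegative on $X$ and that for some $V>0$

$$f_1(x)+\dots+f_p(x)\le V\qquad\text{for all }x\in X.\tag{2.5}$$

Under (2.4) we have $|z(x)|^2=\sum_{j\ge1}f_j(x)y_j(x)\le\kappa V$. Let $w'_N$ be the value of (2.1) when each component of $u$ is a polynomial in $z(x)$ of degree at most $N$ that is nonnegative on the ball $|z|^2\le\kappa V$.

**Theorem 2.3:** Suppose that $p\ge1$, that the numerators are nonnegative on $X$, that (A2) is regular, and that (2.4) and (2.5) hold. Then for every $N\ge1$,

$$v\le w'_N\le v+\frac{180\,\kappa V(p+1)^2}{N^2}.$$

If $N\ge p$ and $M=\binom{N+p}p$, the gap is therefore at most $22000\,\kappa V\,M^{-2/p}$.

**Proof:** Scale Lemma 1.3 to the ball of radius $\sqrt{\kappa V}$. Replace the negative coordinates of each $z^l$ by zero. This does not increase its distance from any $z(x)$, since $z(x)\ge0$.

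Let $u^l$ satisfy (2.3) for $z=z^l$. By (1.2) and $y_j(x)\ge1$,

$$f(x)+\frac{u^lg(x)}{d_0(x)}\le v+\eta+|z^l-z(x)|^2.$$

Averaging with the weights $B_l(z(x))$ shows that $u(x)=\sum_lB_l(z(x))u^l$ satisfies

$$L(x,u)\le v+\eta+180\,\kappa V(p+1)^2/N^2\qquad\text{on }X.$$

Let $\eta\to0$ and apply Lemma 2.1. Finally, for $N\ge p$ we have $M\le(2eN/p)^p$, so that $(p+1)^2/N^2\le16e^2M^{-2/p}$. //

Neither theorem contains the other. Theorem 2.2 allows numerators of either sign, needs bounds on the ratios only over $F$, and has a Lagrangian that is rational in the data. Theorem 2.3 has the better rate.

## 3. Lower Bounds for Sums of Linear Ratios

In both examples of this section $X$ is a polytope, all data are affine, the numerators are nonnegative on $X$, and the Slater condition holds. We call such a program *standard*. By Lemma 2.2 both of its auxiliary families are regular.

### Multipliers that Depend on the Denominators

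**Theorem 3.1:** For every $p\ge1$ and $\kappa>1$ there is a standard program that satisfies (2.4), has $v=4$, and has

$$w_N-v\ge10^{-8}\,\frac{p(\sqrt\kappa-1)}N\qquad\text{for all }N\ge18p\sqrt\kappa.$$

**Proof:** *Step 1: the program.* Let $\tau=a/\kappa$, so that $1/2<\tau<1$. Let $X$ consist of the points $(t,q,s)\in R^p\times R^p\times R$ with

$$1/\kappa\le t_j\le1,\qquad0\le q_j\le t_j,\qquad|s|\le2.$$

Take

$$d_0=1,\qquad n_0=4-s-\frac1{p\tau}\sum_jq_j,\qquad d_j=t_j,\qquad n_j=\frac{q_j}p\quad(j\ge1).$$

Put $\zeta_j=1-t_j/\tau\in(-1,1)$. Then $f=4-s+p^{-1}\sum_j(q_j/t_j)\zeta_j$. For each $S\subseteq\{1,\dots,p\}$ impose the constraint

$$g_S=s-\ell_S\ge0,\qquad\ell_S=\frac1p\sum_{j\in S}\zeta_j.$$

Let $\psi=\max_S\ell_S\in[0,1)$. The maximum of $f$ over $q$ is $4-s+\psi$, so $v=4$. Any point with $s=2$ is a Slater point.

Suppose that $u$ is admissible for $w_N$ and that $L\le4+\varepsilon$ on $X$. We must bound $\varepsilon$ from below. Since the claimed bound is less than $0.01$, we may assume $\varepsilon\le0.01$.

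The multipliers depend only on $y=(1/t_1,\dots,1/t_p)$. With $U=\sum_Su_S$, the maximum of $L-4$ over $q$ and $s$ is $\psi+2|U-1|-\sum_Su_S\ell_S$. As $0\le\psi<1$, we obtain

$$\sum_Su_S\,(\psi-\ell_S)+|U-1|\le\varepsilon\qquad\text{for all }y\in[1,\kappa]^p.\tag{3.1}$$

In particular $0.99\le U\le1.01$.

*Step 2: a small cube of test points.* Choose $\theta^*\in(0,\pi)$ with $\cos\theta^*=-b/a$, and let $h=10^{-5}p/N$. For $\omega\in\{-1,1\}^p$ consider the point with coordinates $y_j=a+b\cos(\theta^*-h\omega_j)$. Write $u_S(\omega)$ for the multipliers there. Since $\sin\theta^*=\sqrt\kappa/a$,

$$\tau y_j-1=\gamma\,[\omega_j\sin h+\gamma(1-\cos h)].$$

Both $h$ and $\gamma h$ are less than $10^{-5}$. Hence $\zeta_j=1-1/(\tau y_j)$ has the sign of $\omega_j$, and $|\zeta_j|\ge\gamma h/2$.

Call $S$ *near* $\omega$ if it differs from $\{j:\omega_j=1\}$ in at most $p/4$ elements, and *far* otherwise. Each differing element $j$ contributes $|\zeta_j|/p$ to $\psi-\ell_S$. Thus

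$$\psi-\ell_S\ge\gamma h/8\qquad\text{if }S\text{ is far from }\omega.\tag{3.2}$$

Let $E$ denote the average over $\omega$. By Hoeffding's inequality, a fixed $S$ is near at most a fraction $e^{-p/8}$ of the sign vectors.

*Step 3: reduction of the degree.* Bernstein's inequality [30, Chapter X] states that a trigonometric polynomial $G$ of degree at most $N$ satisfies $\|G'\|_\infty\le N\|G\|_\infty$. Replace $h$ by a real variable $\lambda$ in the definition of the test point. Each signed sum $\sum_S\pm u_S$ is then a trigonometric polynomial in $\lambda$ of degree at most $N$, bounded by $2$.

Let $k=\lfloor p/100\rfloor$. Let $P_S(\omega)$ be the Taylor polynomial of order $k$ of $u_S$ at $\lambda=0$, evaluated at $\lambda=h$. By the chain rule, it is a polynomial of degree at most $k$ in $\omega$. Applying Bernstein's inequality $k+1$ times to each signed sum gives

$$\sum_S|u_S(\omega)-P_S(\omega)|\le\frac{2(Nh)^{k+1}}{(k+1)!}\le2\Big(\frac{eNh}{k+1}\Big)^{k+1}\le0.01.\tag{3.3}$$

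On $\{-1,1\}^p$, the polynomial $P_S$ is a combination of at most

$$\sum_{i\le k}\binom pi\le100^k(1.01)^p\le e^{p/16}$$

squarefree monomials. These are orthonormal and have modulus one, so each coefficient has modulus at most $E|P_S|$. Hence $\max_\omega|P_S|\le e^{p/16}E|P_S|$. (A similar count of monomials is used in [8].)

*Step 4: conclusion.* By (3.3) and the last estimate,

$$E\sum_{S\text{ near }\omega}u_S(\omega)\le0.01+e^{-p/8}e^{p/16}\,E\sum_S|P_S|\le0.01+0.94\times1.02<0.97.$$

Since $U\ge0.99$, the far sets carry an average weight of at least $0.02$. Averaging (3.1) and using (3.2), we find

$$\varepsilon\ge\frac{\gamma h}{400}\ge10^{-8}\,\frac{p(\sqrt\kappa-1)}N.\qquad//$$

We may take $\Delta=4$ in this example, so Theorem 2.2 is sharp up to an absolute constant.

Inequality (3.1) holds for arbitrary multiplier functions of $y$. With $\varepsilon=0$, wherever all $\zeta_j\neq0$, it forces $u_S=1$ for $S=\{j:\zeta_j>0\}$ and $u_S=0$ for every other $S$. The optimal multiplier function of Theorem 2.1(a) therefore cannot always be chosen continuous.

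### Arbitrary Spaces of Multipliers

The next result applies to multiplier functions of any form. They may depend on every variable, and they may be chosen after the constraints are known.

**Theorem 3.2:** For all $p,M\ge1$ there is a standard program that satisfies (2.4) and (2.5) with $\kappa=V=2$ and has the following property. If the components of a multiplier function $u$ span a linear space of dimension at most $M$, then

$$\sup_{x\in X}L(x,u)\ge v+\frac{M^{-2/p}}{1200}.$$

**Proof:** Put $\varepsilon=M^{-2/p}/1100$ and $I=[1/2,1]^p$. Let $X=\{(t,s):t\in I,\ 0\le s\le3\}$, and take

$$d_0=1,\qquad n_0=3-s,\qquad d_j=t_j,\qquad n_j=1/p\quad(j\ge1).$$

Then $f=3-s+\varphi(t)$, where $\varphi(t)=p^{-1}\sum_j1/t_j\in[1,2]$. The affine function $\ell_q$ tangent to $\varphi$ at $q\in I$ satisfies

$$\varphi(t)-\ell_q(t)=\frac1p\sum_j\frac{(t_j-q_j)^2}{q_j^2t_j}\ge\frac{|t-q|^2}p.\tag{3.4}$$

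Choose a finite grid $G\subset I$ so fine that $\max_{q\in G}\ell_q\ge\varphi-\varepsilon/12$ on $I$. Impose the constraints $s-\ell_q(t)\ge0$ for $q\in G$. Then $v\le3+\varepsilon/12$, and any point with $s=3$ is a Slater point. Since $11\varepsilon/12=M^{-2/p}/1200$, it suffices to rule out $L\le3+\varepsilon$ on $X$.

Suppose that this inequality holds. At the point $x^t=(t,\varphi(t)-2\varepsilon)\in X$ we have $f=3+2\varepsilon$. By (3.4),

$$\sum_{q\in G}u_q(x^t)\Big(\frac{|t-q|^2}p-2\varepsilon\Big)<0.$$

The total weight $\sum_qu_q(x^t)$ is thus positive, and more than half of it lies on

$$G_t=\{q\in G:|t-q|<2\sqrt{p\varepsilon}\}.$$

Let $W$ be a maximal subset of $I$ whose points are at least $4\sqrt{p\varepsilon}$ apart. The sets $G_t$ with $t\in W$ are disjoint. Hence the matrix

$$A_{tt'}=\sum_{q\in G_{t'}}u_q(x^t)\qquad(t,t'\in W)$$

is strictly diagonally dominant by rows, and so is nonsingular. Its columns list the values of functions from a space of dimension at most $M$. Therefore $|W|\le M$.

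On the other hand, the balls of radius $4\sqrt{p\varepsilon}$ about the points of $W$ cover $I$. The unit ball of $R^p$ has volume at most $(2\pi e/p)^{p/2}$, and $I$ has volume $2^{-p}$. Since $128\pi e<1100$, we obtain

$$|W|\ge(128\pi e\,\varepsilon)^{-p/2}>M,$$

a contradiction. //

Scaling the numerators gives examples for every $V>0$, with a gap of at least $VM^{-2/p}/2400$. They satisfy (2.4) for every $\kappa\ge2$. For fixed $\kappa\ge2$ and $N\ge p$, the monomials of Theorem 2.3 are thus optimal in the worst case among all spaces of the same dimension, up to a factor independent of $p$ and $N$.

Table 3.1 collects the results, each under the hypotheses of its theorem. Absolute constants are omitted.

| Multiplier functions | Upper bound on the gap | Worst-case lower bound |
|---|---|---|
| All functions of $y(x)$ | $0$ | $0$ |
| Degree $N\ge18p\sqrt\kappa$ in $y(x)$ | $\Delta\,p(\sqrt\kappa-1)/N$ | The same order |
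| Degree $N\ge p$ in $z(x)$, with $M=\binom{N+p}p$ | $\kappa VM^{-2/p}$ | $VM^{-2/p}$ for every space of dimension $M$, if $\kappa\ge2$ |

Table 3.1

**Remark:** The lower bounds allow the number of constraints to grow. Theorem 3.1 uses $2^p$ constraints, and in Theorem 3.2 their number depends on $p$ and $M$. We have not determined the best bounds for a prescribed number of constraints, nor the best dependence on $\kappa$ in Theorem 2.3.

## REFERENCES

1. Y. ALMOGY and O. LEVIN, "A Class of Fractional Programming Problems," Operations Research 19, pp. 57-67 (1971).
2. H.P. BENSON, "On the Global Optimization of Sums of Linear Fractional Functions over a Convex Set," J. Optimization Theory and Applications 121, pp. 19-39 (2004).
3. A. BEN-TAL, G. EIGER and V. GERSHOVITZ, "Global Minimization by Reducing the Duality Gap," Mathematical Programming 63, pp. 193-212 (1994).
4. G.R. BITRAN and T.L. MAGNANTI, "Duality and Sensitivity Analysis for Fractional Programs," Working Paper OR 042-75, M.I.T. (1975); Operations Research 24, pp. 675-699 (1976). Theorem numbers refer to the working paper.
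5. F. BUGARIN, D. HENRION and J.B. LASSERRE, "Minimizing the Sum of Many Rational Functions," Mathematical Programming Computation 8, pp. 83-111 (2016).
6. W. DINKELBACH, "On Nonlinear Fractional Programming," Management Science 13, pp. 492-498 (1967).
7. K. FANG and H. FAWZI, "The Sum-of-Squares Hierarchy on the Sphere and Applications in Quantum Information Theory," Mathematical Programming 190, pp. 331-360 (2021).
8. E. FARHI, J. GOLDSTONE, S. GUTMANN and M. SIPSER, "Bound on the Number of Functions That Can Be Distinguished with k Quantum Queries," Physical Review A 60, pp. 4331-4333 (1999).
9. J.B.G. FRENK and S. SCHAIBLE, "Fractional Programming," ERIM Report ERS-2004-074-LIS, Erasmus University (2004).
10. R.W. FREUND and F. JARRE, "Solving the Sum-of-Ratios Problem by an Interior-Point Method," J. Global Optimization 19, pp. 83-102 (2001).
11. E.G. GOL'ŠTEIN, "Dual Problems of Convex and Fractionally-Convex Programming in Functional Spaces," Soviet Math. Dokl. 8, pp. 212-216 (1967).
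12. T. HE, S. LIU and M. TAWARMALANI, "Convexification Techniques for Fractional Programs," arXiv:2310.08424 (2023).
13. V. JEYAKUMAR and J. VICENTE-PÉREZ, "SDP Duals without Duality Gaps for a Class of Convex Minimax Programs," arXiv:1307.5151 (2013).
14. Y. JONG, "An Efficient Global Optimization Algorithm for Nonlinear Sum-of-Ratios Problem," Optimization Online (2012).
15. S. KIM, M. KOJIMA and H. WAKI, "Generalized Lagrangian Duals and Sums of Squares Relaxations of Sparse Polynomial Optimization Problems," SIAM J. Optimization 15, pp. 697-719 (2005).
16. T. MATSUI, "NP-Hardness of Linear Multiplicative Programming and Related Problems," J. Global Optimization 9, pp. 113-119 (1996).
17. D.J. NEWMAN and H.S. SHAPIRO, "Jackson's Theorem in Higher Dimensions," in On Approximation Theory, Birkhäuser, Basel, pp. 208-219 (1964).
18. R.T. ROCKAFELLAR, Convex Analysis, Princeton University Press (1970).
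19. S. SCHAIBLE, "Duality in Fractional Programming: A Unified Approach," Operations Research 24, pp. 452-461 (1976).
20. S. SCHAIBLE and J. SHI, "Fractional Programming: The Sum-of-Ratios Case," Optimization Methods and Software 18, pp. 219-229 (2003).
21. C.H. SCOTT and T.R. JEFFERSON, "Duality of a Nonconvex Sum of Ratios," J. Optimization Theory and Applications 98, pp. 151-159 (1998).
22. K. SHEN and W. YU, "Fractional Programming for Communication Systems, Part I," IEEE Trans. Signal Processing 66, pp. 2616-2630 (2018).
23. M. SION, "On General Minimax Theorems," Pacific J. Mathematics 8, pp. 171-176 (1958).
24. A. TAVEIRA BLOMENHOFER et al., "Optimal Degree Bounds for Sum-of-Squares Representations," arXiv:2610.24638 (2026).
25. S.A. VAVASIS, "Approximation Algorithms for Indefinite Quadratic Programming," Mathematical Programming 57, pp. 279-311 (1992). An earlier use of second-order errors on a grid of nonconvex parameters, the idea behind the exponent in Theorem 2.3.
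26. Y. XIA, "A Survey of Hidden Convex Optimization," arXiv:1902.10921 (2019).
27. C. YANG, L. JIAO and J.H. LEE, "The Charnes-Cooper Transformation and Fractional Programs with Convex Polynomials," arXiv:2510.16400 (2025).
28. V.A. YUDIN, "The Multidimensional Jackson Theorem," Mathematical Notes 20, pp. 801-804 (1976).
29. Y. ZHAO and T. GAN, "Sharp Degree Bounds for Putinar Certificates in Terms of the Positivity Margin via Analytic Sums of Squares," arXiv:2610.26976 (2026).
30. A. ZYGMUND, Trigonometric Series, second edition, Cambridge University Press (1959).
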